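# Localizing an optimal expected-distance separating halfspace by one linear program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two probability distributions in $\mathbb R^d$ are to be separated by a halfspace, at a cost equal to the expected distance by which points fall on the wrong side. Carrizosa and Plastria showed that, under a polyhedrality condition on the supports, some optimal halfspace has $d$ affinely independent data points on its boundary when a single norm is used, and $d-1$ when each class has its own gauge.

We obtain both results, with classification constraints, from one short argument. Once the two directions in which distances are measured are frozen, the cost is bounded above by the objective of a linear program, and an optimal vertex of that program is the halfspace sought. The argument needs no separation theorem, no quasiconcave programming, and no special treatment of separable classes.

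We also correct the wording of the original statements, which place the boundary points among the extreme points of the whole supports.

**Keywords.** Separating halfspace, gauge distance, linear programming, discriminant analysis.

## 1 Problem statement

In two-group discriminant analysis an object is a random point of $\mathbb R^d$. With probability $\tau\in(0,1)$ it belongs to class $A$ and has distribution $F_A$. Otherwise it belongs to class $B$ and has distribution $F_B$. The supports of these distributions are denoted by $S_A$ and $S_B$.

We identify $\sigma=(u,\beta)\in\mathbb R^d\times\mathbb R$ with the affine function $\sigma(x)=\langle u;x\rangle-\beta$. When $u\neq0$ we call $\sigma$ a *halfspace* and write
$$H^{\#}(\sigma)=\{x\in\mathbb R^d \mid \sigma(x)\ \#\ 0\},\qquad \#\in\{\le,=,\ge\}.$$
Class $A$ ought to lie in $H^\le(\sigma)$, and class $B$ in $H^\ge(\sigma)$. Errors are measured by two gauges $\gamma_A,\gamma_B$ (see Section 2). With $d_\gamma(x,H)=\inf_{y\in H}\gamma(y-x)$, the cost of $\sigma$ is
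$$f(\sigma)=\tau\int d_{\gamma_A}(a,H^\le(\sigma))\,dF_A(a)+(1-\tau)\int d_{\gamma_B}(b,H^\ge(\sigma))\,dF_B(b).$$
The *single-norm case* is that in which $\gamma_A=\delta_A\nu$ and $\gamma_B=\delta_B\nu$ for a norm $\nu$ and constants $\delta_A,\delta_B>0$.

Two further sets $S_A^*,S_B^*\subset\mathbb R^d$, possibly empty, contain the points on which no error is tolerated. A halfspace is *feasible* if
$$S_A^*\subset H^\le(\sigma),\qquad S_B^*\subset H^\ge(\sigma),$$
and *optimal* if it minimizes $f$ among the feasible ones. We call
$$S=S_A\cup S_B\cup S_A^*\cup S_B^*$$
the set of *data points*, and make two assumptions.

**Assumption 1** Some halfspace is feasible.

**Assumption 2** $S$ is bounded.

The second follows from the hypothesis of the localization theorems, so it does not restrict them.

For finite data without constraints the model is due to Mangasarian [4]; see also [1] for the Euclidean case. In that setting Plastria and Carrizosa [7] proved that some optimal boundary contains $d$ affinely independent data points in the single-norm case, and $d-1$ in general. The main results of their paper [3], Theorems 13 and 15, extend this to distributions with quasipolytopal supports and to constraints. Our purpose is to give a simpler proof of these two theorems.

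The proof in [3] fixes the side of the hyperplane on which each data point lies, and we keep that step. The cost then becomes a sum of two ratios with linear numerators. In [3] a combination of the *numerators* is held constant, which leaves a nonconvex problem over a polyhedron that must be shown to be bounded. This normalization fails at cost zero, so that case is handled through a separation lemma. For two gauges, a theorem on biobjective quasiconcave minimization [2] is needed as well.

Here we hold constant a linear lower bound for each *denominator*. What remains is a linear program, the same in all cases, and the numbers $d$ and $d-1$ come from counting its equations. The device has precedents. Measuring distance along one fixed direction is how Martini and Schöbel [5, 8] treat median hyperplanes for a single norm, and a linearized dual norm underlies the bilinear formulation in [4]. What we add is that freezing one direction per class proves both theorems of [3] at once.

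One point of wording needs correction. The statements in [3] locate the boundary points among the extreme points of the four sets $S_A,S_B,S_A^*,S_B^*$. Read literally this is false, even for finite data (Example 6). It becomes true when the supports are first cut by the hyperplane, and it is true as written when the optimal cost is zero (Corollary 5). All our numbering and comments refer to the March 2004 preprint of [3]; we have not compared it with the journal text.

Section 2 recalls the formula for $f$, Section 3 shows that its minimum is attained, and Section 4 contains the localization results. Throughout, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. When the convex hull $\operatorname{conv}(T)$ of a set $T$ is a polytope, $\operatorname{ext}(T)$ denotes its vertex set, which is a finite subset of $T$. The empty set counts as a polytope.

## 2 Evaluation of the cost

A gauge is a function $\gamma(x)=\min\{t\ge0\mid x\in t\Gamma\}$, where the unit ball $\Gamma$ is a compact convex neighbourhood of the origin. Its dual
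$$\gamma^\circ(u)=\max_{v\in\Gamma}\ \langle u;v\rangle \tag{1}$$
is continuous, and positive for $u\ne0$. The unit balls of $\gamma_A,\gamma_B$ are written $\Gamma_A,\Gamma_B$.

For $t\ge0$, the minimum of $\sigma$ on $x+t\Gamma$ is $\sigma(x)-t\gamma^\circ(-u)$. This gives the known formula $d_\gamma(x,H^\le(\sigma))=\sigma(x)^+/\gamma^\circ(-u)$, see [6]. Applying it to $\sigma$ and to $-\sigma$ yields
$$f(\sigma)=\frac{\tau}{\gamma_A^\circ(-u)}\int\sigma^+\,dF_A+\frac{1-\tau}{\gamma_B^\circ(u)}\int\sigma^-\,dF_B. \tag{2}$$

## 3 Existence of optimal halfspaces

**Lemma 1** *An optimal halfspace exists.*

**Proof.** Let $S$ lie in the Euclidean ball of radius $R$ about the origin, and scale halfspaces so that $\|u\|=1$. If $|\beta|>R$, moving $\beta$ to the nearest point of $[-R,R]$ increases neither $\sigma^+$ nor $\sigma^-$ on $S$. It therefore preserves feasibility and does not increase $f$. The feasible halfspaces with $\|u\|=1$ and $|\beta|\le R$ form a nonempty compact set, on which (2) is continuous. □

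## 4 Localization properties

### 4.1 Norms and gauges

The polyhedrality condition is that of [3].

**Definition 2** A set $T\subset\mathbb R^d$ is *quasipolytopal* if its intersection with each closed halfspace, and with each hyperplane, has a polytope as convex hull.

Such sets are bounded, and a finite union of them is again quasipolytopal. Finite sets and finite unions of polytopes are examples. In [3] each of $S_A,S_B,S_A^*,S_B^*$ is assumed quasipolytopal. Theorem 4 needs this only of their union.

Our only tool is the textbook fact that a linear program has a basic solution. We include its proof for completeness.

**Lemma 3** *Let $P\subset\mathbb R^n$ be defined by finitely many linear equations and weak inequalities whose normals span $\mathbb R^n$. Let $g$ be linear and bounded below on $P$, and let $z^0\in P$. Then there is $z\in P$ with $g(z)\le g(z^0)$ at which $n$ constraints with linearly independent normals are binding.*

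**Proof.** Among the $z\in P$ with $g(z)\le g(z^0)$, take one with the most binding constraints. Suppose some $e\neq0$ is orthogonal to the normals of all these constraints. The line $z+\mathbb Re$ meets $P$ in a closed segment or ray, because some other normal is not orthogonal to $e$. Being bounded below, $g$ attains its minimum over this set at an endpoint. There the former constraints are still binding, together with a new one, which contradicts the choice of $z$. □

**Theorem 4** *Let $S$ be quasipolytopal. If $S$ lies in a hyperplane, that hyperplane bounds an optimal halfspace. Otherwise there is an optimal halfspace whose boundary contains $d-1$ affinely independent points of $S$, and $d$ such points in the single-norm case.*

**Proof.** If $S\subset H^=(\sigma)$, then $\sigma$ is feasible and $f(\sigma)=0$. So assume that $S$ lies in no hyperplane. Take an optimal $\sigma^0=(u^0,\beta^0)$ and put
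$$V^\le=\operatorname{ext}(S\cap H^\le(\sigma^0)),\qquad V^\ge=\operatorname{ext}(S\cap H^\ge(\sigma^0)).$$
Let $v_A$ maximize $\langle -u^0;\cdot\rangle$ on $\Gamma_A$, and let $v_B$ maximize $\langle u^0;\cdot\rangle$ on $\Gamma_B$. In the single-norm case $\Gamma_A=-(\delta_B/\delta_A)\Gamma_B$, and we take $v_A=-(\delta_B/\delta_A)v_B$.

Let $P$ be the polyhedron of all $\sigma=(u,\beta)\in\mathbb R^{d+1}$ satisfying
$$\sigma(x)\le0\quad(x\in V^\le),\qquad \sigma(x)\ge0\quad(x\in V^\ge), \tag{3}$$
$$\langle -u;v_A\rangle=\gamma_A^\circ(-u^0),\qquad \langle u;v_B\rangle=\gamma_B^\circ(u^0). \tag{4}$$
It contains $\sigma^0$. Define the linear function
$$g(\sigma)=\frac{\tau}{\gamma_A^\circ(-u^0)}\int_{H^\ge(\sigma^0)}\sigma\,dF_A+\frac{1-\tau}{\gamma_B^\circ(u^0)}\int_{H^\le(\sigma^0)}(-\sigma)\,dF_B. \tag{5}$$

Consider any $\sigma\in P$. By (4), $u\ne0$. By (3) and convexity, $\sigma\le0$ on $S\cap H^\le(\sigma^0)$ and $\sigma\ge0$ on $S\cap H^\ge(\sigma^0)$. Hence $\sigma$ is a feasible halfspace, and the two integrals in (2) equal those in (5). By (1) and (4), the two denominators in (2) are at least those in (5). Therefore
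$$0\le f\le g\ \text{ on }P,\qquad f(\sigma^0)=g(\sigma^0). \tag{6}$$

The normals $(x,-1)$ of the constraints (3) span $\mathbb R^{d+1}$, since $S\subset\operatorname{conv}(V^\le\cup V^\ge)$ and $S$ lies in no hyperplane. Lemma 3 thus gives $\sigma\in P$ with $g(\sigma)\le g(\sigma^0)$ and with $d+1$ linearly independent binding constraints. By (6), $\sigma$ is optimal.

At most two of these constraints come from (4), and at most one if $v_A$ and $v_B$ are parallel. The others read $\sigma(x)=0$ for points $x\in S$ whose vectors $(x,-1)$ are linearly independent, that is, for affinely independent points. □

Symmetry of the norm served only to make $v_A$ and $v_B$ parallel. The same proof therefore gives $d$ points for any two gauges related by $\gamma_B(x)=c\,\gamma_A(-x)$ with $c>0$.

### 4.2 Extreme points

We now put Theorem 4 in the form used in [3], with the correction announced in Section 1.

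**Corollary 5** *Let $S_A,S_B,S_A^*,S_B^*$ be quasipolytopal, and let $d^*$ be the largest dimension of their convex hulls. There is an optimal $\sigma$ such that $H^=(\sigma)$ contains at least $d^*-1$ affinely independent points of*
$$E=\operatorname{ext}(S_A\cap H^\le(\sigma))\cup\operatorname{ext}(S_B\cap H^\ge(\sigma))\cup\operatorname{ext}(S_A^*)\cup\operatorname{ext}(S_B^*),$$
*and at least $d^*$ in the single-norm case. If the optimal cost is zero, then $d^*$ points can be obtained for arbitrary gauges, and*
$$E=\operatorname{ext}(S_A)\cup\operatorname{ext}(S_B)\cup\operatorname{ext}(S_A^*)\cup\operatorname{ext}(S_B^*). \tag{7}$$

**Proof.** We have $d^*\le d$, and $S$ contains $d^*+1$ affinely independent points. So in either case of Theorem 4 there is an optimal $\sigma$ for which $S\cap H^=(\sigma)$ contains the required number of affinely independent points.

Each $x\in S\cap H^=(\sigma)$ belongs to one of the four polytopes whose vertices make up $E$. On that polytope $\sigma$ does not change sign, so $x$ is a convex combination of vertices at which $\sigma$ vanishes. Thus $E\cap H^=(\sigma)$ and $S\cap H^=(\sigma)$ have the same affine hull, which proves the first assertion.

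By (2), $f(\sigma)=0$ exactly when $S_A\subset H^\le(\sigma)$ and $S_B\subset H^\ge(\sigma)$. This gives (7). The condition does not involve the gauges, so when the optimal cost is zero we may replace both by one norm without changing the optimal halfspaces. □

When the optimal cost is positive, $E$ cannot in general be replaced by the right-hand side of (7).

**Example 6** Let $d=2$, $\tau=1/2$ and $S_A^*=S_B^*=\emptyset$, and let both gauges be the $\ell_1$ norm. Let $F_A$ and $F_B$ be uniform on
$$S_A=\{-2,0,1\}\times\{-3,3\},\qquad S_B=\{-1,0,2\}\times\{-3,3\}.$$
Scale $\sigma$ so that $\max\{|u_1|,|u_2|\}=1$. Then (2) becomes
$$12f(\sigma)=\sum_{a\in S_A}\sigma(a)^++\sum_{b\in S_B}\sigma(b)^-.$$
The common points $(0,\pm3)$ contribute $|3u_2-\beta|+|3u_2+\beta|$. For $y=\pm3$, pair $a=(1,y)$ with $b=(-1,y)$, and $a=(-2,y)$ with $b=(2,y)$. Since $\sigma(a)^++\sigma(b)^-\ge\langle u;a-b\rangle^+$, we obtain
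$$12f(\sigma)\ge\max\{6|u_2|,2|\beta|\}+4u_1^++8u_1^-.$$
The right-hand side exceeds $4$ unless $u=(1,0)$ and $\beta=0$, and for this halfspace $12f(\sigma)=4$.

The only optimal boundary is therefore the line $x_1=0$. It contains the two data points $(0,\pm3)$, as Theorem 4 requires. Although $d^*=2$, it contains no point of $\operatorname{ext}(S_A)\cup\operatorname{ext}(S_B)$. □
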